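\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathscr M}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\hA}{\widehat{\mathcal A}}
\newcommand{\tg}{\widetilde g}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\DeclareMathOperator*{\argmax}{arg\,max}

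\title{First-Order Convergence of Markov Equilibria for\\
Time-Inconsistent Controlled Diffusions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Desmettre recently proved that the subgame-perfect equilibria of
sample-and-hold games converge at first order to a given smooth equilibrium
of a time-inconsistent control problem of Bj\"ork--Khapko--Murgoci type.
The theorem assumes smooth bounded coefficients, uniform ellipticity, a
strongly concave Hamiltonian and a uniformly interior equilibrium control,
and it allows the volatility to be controlled. We give a short proof of the
full statement, including the $C^{2+\beta}$ rate for the continuation
functions. After a suitable interpolation in time, the error and its
payoff-relevant scalar part solve two parabolic equations that are
triangular at top order. Estimating one after the other and applying
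Gronwall's inequality gives the rate. The only parabolic estimate we import
is the Schauder estimate for a single linear equation.
\end{abstract}

\section{Introduction}

\subsection{Motivation: selves on a time grid}

A decision maker whose preferences change with her situation can be modelled
as a sequence of selves who play a game against each other \cite{Strotz}.
On a time grid this game is solved backwards \cite{BM}. In continuous time,
Bj\"ork, Khapko and Murgoci (BKM) \cite{BKM} describe equilibria by an
extended HJB system, which they obtain as a formal limit of the grid
recursion.

Desmettre \cite{Des} justified the limit for the criterion
\begin{equation}\label{eq:J}
 J(t,x;\alpha)=\E_{t,x}\bigl[F(x,X_T^\alpha)\bigr]
 +G\bigl(x,\E_{t,x}[X_T^\alpha]\bigr).
\end{equation}
Suppose that the data are smooth, the diffusion is uniformly elliptic, and a
smooth equilibrium with strongly concave Hamiltonian and interior control is
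given. Then the game with a small mesh $h$ has a unique Markov equilibrium,
and it differs from the given one by $O(h)$. The obstacle is controlled
volatility. An error in the continuation functions changes the chosen action
through its second derivatives, so the feedback is of the same order as the
diffusion that has to absorb it. Our purpose is to give a simpler proof of
this theorem.

\subsection{Earlier work and contributions}

Limits of discrete equilibria were studied earlier by Czichowsky \cite{Cz}
for mean--variance selection, and by Yong \cite{Yong} and Nguwi--Privault
\cite{NP} for uncontrolled volatility. For continuous-time Markov chains,
Huang--Zhou \cite{HZ} prove a qualitative result, and Dong--Wang--Zhou
\cite{DWZ} bound the incentive to deviate from a grid equilibrium.

The only proof of Theorem~\ref{thm:main} known to us is that of \cite{Des}.
It linearizes the backward recursion and bounds long products of the
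linearized steps. For this it freezes coefficients, shows that the frozen
feedback is nilpotent, sums over dyadic frequency bands, compares the exact
transition with a Gaussian one, and localizes in space. The sensitivity of
the transition to the action and the consistency of the recursion are
treated by separate expansions.

We replace these steps by two observations. First, the grid error has a
natural continuous-time interpolant $e$: on each cell, run the
constant-action evolution for the remaining time and then substitute the
grid policy. The chain rule gives
\[
 \hA e=R\,\zeta+O(h)\qquad\text{in }C^\beta,
\]
where $\hA$ is the space-time generator of the continuous equilibrium, $R$
is a fixed coefficient, and $\zeta$ is determined by the grid policy. No
discrete stability theory is then needed, and consistency is part of the
same identity. Second, let $w$ be the derivative of the payoff with respect
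to the continuation data. The first-order condition says that $wR=0$, so the
scalar $we$ solves an equation without the term $R\zeta$. On the other hand,
$\zeta$ depends on the highest derivatives of $e$ only through $we$. We can
therefore estimate $we$ first and $e$ second.

Several ideas are borrowed. The functional $w$ and the cancellation $wR=0$
come from \cite[Section~3.4]{Des}, where they appear at the discrete
optimizer and with frozen coefficients. The $h$-weighted H\"older bounds for
action derivatives and the backward induction inside a neighborhood of the
solution also have their models in \cite{Des}. The equation for $we$ is a
linearized form of the equation for the value in the extended HJB system
\cite{BKM}. Lei--Pun \cite{LP} use a different triangular reduction, by
differentiation in the reference variable, to prove Schauder estimates for
equilibrium HJB equations. Making nonlinear terms negligible by an inductive
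bound on the error is a classical device of numerical analysis; see Strang
\cite{Strang}. No result of \cite{Des} or \cite{LP} is used below.

\section{The continuous problem and the grid game}

\subsection{The continuous problem}

Fix $T>0$ and $\beta\in(0,1)$. The state takes values in $\R^d$, the action
takes values in $A\subset\R^m$, and
\[
 \dd X_s=b(s,X_s,a_s)\dd s+\sigma(s,X_s,a_s)\dd W_s
\]
for a finite-dimensional Brownian motion $W$. With $c=\sigma\sigma^\top$, put
\[
 L^a=\sum_jb_j(t,x,a)\partial_j
 +\frac12\sum_{j,k}c_{jk}(t,x,a)\partial_{jk},
 \qquad \cA^a=\partial_t+L^a .
\]
For a feedback $\alpha$, the operators $L^\alpha$ and $\cA^\alpha$ are
obtained by inserting $a=\alpha(t,x)$ in the coefficients.

An admissible feedback $\ha$ is a \emph{BKM weak equilibrium} for
\eqref{eq:J} if
\[
 \liminf_{\epsilon\downarrow0}\epsilon^{-1}
 \bigl(J(t,x;\ha)-J(t,x;\alpha_\epsilon)\bigr)\ge0
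\]
for all $t<T$ and $x$, whenever $\alpha_\epsilon$ follows a fixed admissible
feedback on $[t,t+\epsilon)$ and $\ha$ afterwards. We write
$\hA=\cA^{\ha}$. The continuation functions of $\ha$ are
\begin{equation}\label{eq:rep}
 f(t,x;y)=\E_{t,x}[F(y,X_T^{\ha})],\qquad
 g(t,x)=\E_{t,x}[X_T^{\ha}]=x+\tg(t,x),
\end{equation}
and its value is $V(t,x)=f(t,x;x)+G(x,g(t,x))$. Generators never act on the
reference variable $y$. The BKM system reads
\begin{gather}
 \hA f=0,\quad \hA g=0,\qquad f(T,x;y)=F(y,x),\quad g(T,x)=x,
 \label{eq:bkm1}\\
 \ha(t,x)=\argmax_{a\in A}\cH(t,x,a).\label{eq:bkm2}
\end{gather}
Here $D_2G$ denotes the gradient of $G$ in its second argument, and
\[
 \cH(t,x,a)=\cA^af(t,x;y)\big|_{y=x}+D_2G(x,g(t,x))\cdot\cA^ag(t,x).
\]

\subsection{H\"older spaces}

We write $\|u\|_\gamma$ for the $C_b^\gamma$ norm of a function with values
in a Banach space. For integer $\gamma$ this is the supremum norm of the
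derivatives up to order $\gamma$. The domain is $\R^d$, or $\R^d\times A$ if
$u$ also depends on the action. Let
\[
 \cM^{\gamma,2+\beta}=C_b^\gamma\bigl(\R^d_x;C_b^{2+\beta}(\R^d_y)\bigr),
 \qquad E=C_b^{2+\beta}(\R^d_y)\times\R^d .
\]
A pair $u=(u_f,u_g)$ of continuation functions is regarded as one $E$-valued
function of $x$. Then $\|u\|_{2+\beta}$ is equivalent to
$\|u_f\|_{\cM^{2+\beta,2+\beta}}+\|u_g\|_{C_b^{2+\beta}}$.

We use three elementary inequalities (see, e.g., \cite[Appendix~A]{Ho}).
The first is $\|uv\|_\gamma\le C\|u\|_\gamma\|v\|_\gamma$. The second is
$\|u(\cdot,\alpha(\cdot))\|_\gamma\le C\|u\|_\gamma$ for
$\alpha:\R^d\to A$, where $C$ depends on $\alpha$ only through a bound for
$\|\alpha\|_{\max(\gamma,1)}$. The third is interpolation:
\begin{equation}\label{eq:interp}
 \|u\|_{\beta+2\theta}\le C\|u\|_\beta^{1-\theta}\|u\|_{2+\beta}^{\theta},
 \qquad 0<\theta<1 .
\end{equation}

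\subsection{Standing assumptions}

We work under the hypotheses of \cite{Des} and keep their labels. In (H4) we
ask for fewer derivatives of $G$ than are used there.

\begin{assumption}[H1--H4: the data]\label{ass:data}\leavevmode
\begin{itemize}
\item[\rm(H1)] $A$ is compact and convex and has interior points. The
coefficients are defined for $a$ in an open convex set containing $A$.
\item[\rm(H2)] For $j\le2$ and $k,l\le6$, the derivatives
$\partial_t^jD_x^lD_a^k$ of $b$ and $\sigma$ are bounded and continuous.
Those with $l=6$ are uniformly H\"older continuous, with exponent $\beta$ in
$x$ and $\beta/2$ in $t$.
\item[\rm(H3)] $c\ge\lambda_cI_d$ on $[0,T]\times\R^d\times A$, where
$\lambda_c>0$.
\item[\rm(H4)] The function $(x,y)\mapsto F(y,x)$ lies in
$\cM^{6+\beta,2+\beta}$, and $G\in C_b^5(\R^d\times\R^d)$.
\end{itemize}
\end{assumption}

\begin{assumption}[H5--H8: the given equilibrium]\label{ass:eq}\leavevmode
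\begin{itemize}
\item[\rm(H5)] The system \eqref{eq:bkm1}--\eqref{eq:bkm2} has a solution
with $f\in C^2([0,T];\cM^{6+\beta,2+\beta})$ and
$\tg\in C^2([0,T];C_b^{6+\beta})$.
\item[\rm(H6)] This solution is verified: $\ha$ is a BKM weak equilibrium
and \eqref{eq:rep} holds.
\item[\rm(H7)] $-D_a^2\cH\ge\lambda_HI_m$ on $[0,T]\times\R^d\times A$,
where $\lambda_H>0$.
\item[\rm(H8)] $\operatorname{dist}(\ha(t,x),\partial A)\ge\eta>0$ for all
$(t,x)$.
\end{itemize}
\end{assumption}

\begin{assumption}[H9: the grid]\label{ass:grid}
The grid times are $t_i=ih$, $0\le i\le N$, with $h=T/N$.
\end{assumption}

\subsection{The sample-and-hold game}

Let $P^a_{t,s}\phi(x)=\E_{t,x}[\phi(X_s)]$ be the transition operator under
the constant action $a$. Self $i$ observes $X_{t_i}$, picks an action and
keeps it until $t_{i+1}$. Her payoff is \eqref{eq:J} at time $t_i$.

\begin{definition}
Borel maps $\alpha_0,\dots,\alpha_{N-1}:\R^d\to A$ form a \emph{Markov
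subgame-perfect equilibrium} if, for all $i$ and $x$, the action
$\alpha_i(x)$ is a best response of self $i$ in state $x$ to the rules
$\alpha_{i+1},\dots,\alpha_{N-1}$.
\end{definition}

Write $U=(f,g)$ and $U_i^h=(f_i^h,g_i^h)$, with $g_i^h(x)=x+\tg_i^h(x)$.
Backward induction starts from $U_N^h=U(T)$. As long as the maximizer is
unique, it continues by
\begin{equation}\label{eq:rec}
\begin{aligned}
 Q_i^h(x,a)&=P^a_{t_i,t_{i+1}}[f_{i+1}^h(\cdot\,;x)](x)
 +G\bigl(x,P^a_{t_i,t_{i+1}}g_{i+1}^h(x)\bigr),\\
 \alpha_i^h(x)&=\argmax_{a\in A}Q_i^h(x,a),\qquad
 U_i^h(x)=P^a_{t_i,t_{i+1}}U_{i+1}^h(x)\big|_{a=\alpha_i^h(x)} .
\end{aligned}
\end{equation}
The discrete value is $V_i^h(x)=f_i^h(x;x)+G(x,g_i^h(x))$. The equilibrium
is called \emph{regular} if all $(f_i^h,\tg_i^h)$ and $\alpha_i^h$ have
finite $\|\cdot\|_{2+\beta}$ norm.

\subsection{Main theorem}

\begin{theorem}[Desmettre \cite{Des}]\label{thm:main}
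Assume {\rm(H1)--(H9)}. There are $h_0,\rho>0$ and $C<\infty$ such that, for
$h<h_0$, the recursion \eqref{eq:rec} is well defined and produces a regular
Markov subgame-perfect equilibrium. The grid game has no other Markov
subgame-perfect equilibrium, and
\begin{gather}
 \max_{0\le i\le N}\Bigl(\|f_i^h-f(t_i)\|_{\cM^{2+\beta,2+\beta}}
 +\|\tg_i^h-\tg(t_i)\|_{C_b^{2+\beta}}\Bigr)\le Ch<\rho,\label{eq:rateU}\\
 \max_{0\le i<N}\|\alpha_i^h-\ha(t_i)\|_0\le Ch,\qquad
 \max_{0\le i\le N}\|V_i^h-V(t_i)\|_0\le Ch.\label{eq:rateV}
\end{gather}
The limit $\ha$ is the BKM weak equilibrium of {\rm(H5)--(H6)}.
\end{theorem}

\begin{remark}[Scope]
The continuous equilibrium is given, and we do not address its existence or
uniqueness. The proof also yields
$\|\alpha_i^h-\ha(t_i)\|_\beta\le Ch$ and $\|\alpha_i^h\|_{2+\beta}\le C$.
It remains valid with $4+\beta$ in place of $6+\beta$ in (H4) and (H5).
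\end{remark}

\section{Linear estimates and the first-order cancellation}

This section collects facts that do not involve the discrete equilibrium.
The letter $C$ denotes constants that depend only on the data and on the
solution in (H5).

\subsection{Schauder estimates}

For a compact interval $I\subset[0,T]$, put
$\|u\|_{\gamma,I}=\sup_{t\in I}\|u(t)\|_\gamma$. Let $\cF(I)$ be the Banach
space of functions $\psi(t,x)$ that are defined and continuous off the grid
times and satisfy $\|\psi\|_{\beta,I}<\infty$. Let $\cP(I)$ be the Banach
space of continuous functions $u$ on $I\times\R^d$ with
$\partial_tu\in\cF(I)$ and
\[
 \|u\|_{\cP(I)}=\|u\|_{2+\beta,I}+\|\partial_tu\|_{\beta,I}<\infty .
\]
In both cases the values may lie in any fixed Banach space. A function in
$\cP(I)$ is Lipschitz in time with values in $C_b^\beta$. By
\eqref{eq:interp}, its first and second space derivatives are therefore
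continuous in $(t,x)$.

\begin{lemma}[Schauder estimate]\label{lem:schauder}
Let $\alpha:[0,T]\times\R^d\to A$ be continuous and uniformly Lipschitz in
$x$, and let $I=[s_0,s_1]$. For $\psi\in\cF(I)$ and
$\phi\in C_b^{2+\beta}$, the problem $\cA^\alpha u=\psi$, $u(s_1)=\phi$ has
exactly one solution in $\cP(I)$. It is given by
\begin{equation}\label{eq:FK}
 u(t,x)=\E_{t,x}\Bigl[\phi(X^\alpha_{s_1})
 -\int_t^{s_1}\psi(s,X^\alpha_s)\dd s\Bigr]
\end{equation}
and satisfies
$\|u\|_{\cP(I)}\le C(\|\phi\|_{2+\beta}+\|\psi\|_{\beta,I})$.
The constant is independent of $I$ and $h$, and depends on $\alpha$ only
through its Lipschitz constant.
\end{lemma}

For real-valued functions this is the classical estimate for data that are
H\"older continuous in space only \cite{Brandt,KP}.
Appendix~\ref{app:schauder} states the cited result and passes to
vector-valued functions by duality. We apply the lemma to constant actions
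and to $\ha$.

For constant actions we also need the dependence on $a$. If $u$ belongs to
$C^4(A;\cP(I))$ or $C^4(A;\cF(I))$, let
\[
 \tn{u}_\gamma=\max_{0\le k\le4}\ \sup_{t\in I,\,a\in A}
 \|D_a^ku(t,\cdot,a)\|_\gamma .
\]
Since $A$ is bounded and convex, this controls the joint H\"older norms on
$\R^d\times A$:
\begin{equation}\label{eq:joint}
 \|u(t)\|_\gamma+\|D_au(t)\|_\gamma\le C\tn{u}_\gamma,
 \qquad\gamma\in\{\beta,1+\beta,2+\beta\}.
\end{equation}

\begin{lemma}[One cell with a constant action]\label{lem:cell}
Let $I=[t_i,t_{i+1}]$ and $\psi\in C^4(A;\cF(I))$, and let
$\phi\in C_b^{2+\beta}$ be independent of $a$. The solutions of
$\cA^au=\psi$, $u(t_{i+1})=\phi$ satisfy $u\in C^4(A;\cP(I))$ and
\[
 \tn{u}_{2+\beta}+h^{-1/2}\tn{u-\phi}_{1+\beta}+h^{-1}\tn{u-\phi}_\beta
 \le C\bigl(\|\phi\|_{2+\beta}+\tn{\psi}_\beta\bigr).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:schauder}, the operators $u\mapsto(\cA^au,u(t_{i+1}))$ are
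isomorphisms of $\cP(I)$ onto $\cF(I)\times C_b^{2+\beta}$ with uniformly
bounded inverses. By (H2), they are $C^4$ in $a$ in operator norm, with
uniformly bounded derivatives. The same then holds for the inverses. Hence
$\tn{u}_{2+\beta}+\tn{\partial_tu}_\beta$ is bounded by the right-hand side.
Integration in time gives $\tn{u-\phi}_\beta\le h\tn{\partial_tu}_\beta$,
and \eqref{eq:interp} gives the middle term.
\end{proof}

\subsection{The linearized payoff}

Define an $E$-valued function $S$ and an $E^*$-valued function $w$ by
\[
 S(t,x,a)=\cA^aU(t,x),\qquad
 w(t,x)(\varphi,v)=\varphi(x)+D_2G(x,g(t,x))\cdot v
 \quad\text{for }(\varphi,v)\in E .
\]
Although $g$ is unbounded, its derivatives are bounded, so (H2) and (H5)
give $S\in C^4(A;\cP([0,T]))$. Point evaluation $x\mapsto\delta_x$ is a
$C_b^{2+\beta}$ map into the dual of $C_b^{2+\beta}$, because Taylor's
formula holds uniformly on the unit ball of that space. With (H4) and (H5)
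this gives $w\in\cP([0,T])$. Consequently
\[
 \cH=wS\in C^4(A;\cP([0,T])).
\]

Set $R(t,x)=D_aS(t,x,\ha(t,x))$. The equations \eqref{eq:bkm1} and the
first-order condition for the interior maximizer \eqref{eq:bkm2} become
\begin{equation}\label{eq:cancel}
 S(t,x,\ha(t,x))=0,\qquad wR=D_a\cH(t,x,\ha(t,x))=0 .
\end{equation}
We shall also use the product rule, for constant actions and for $\ha$:
\begin{equation}\label{eq:product}
 \cA^a(wu)=w\,\cA^au+(\cA^aw)u+\sum_{j,k}c_{jk}\,\partial_jw\,\partial_ku .
\end{equation}
The last two terms contain at most one derivative of $u$, and their
coefficients are bounded in $C_b^\beta$.

\subsection{Perturbed maximizers}

\begin{lemma}\label{lem:max}
There is $\varepsilon_0>0$ with the following property. Let $t\in[0,T]$, and
let $q:\R^d\times A\to\R$ be such that $\varepsilon=D_aq-D_a\cH(t)$ belongs
to $C_b^{2+\beta}(\R^d\times A)$ and $\|\varepsilon\|_2\le\varepsilon_0$.
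Then $q(x,\cdot)$ has a unique maximizer $\alpha(x)$ in $A$, and
\[
 \|\alpha\|_2\le C,\qquad
 \|\alpha\|_{2+\beta}\le C(1+\|\varepsilon\|_{2+\beta}),\qquad
 \|\alpha-\ha(t)\|_\beta\le C\|\varepsilon\|_\beta .
\]
\end{lemma}

\begin{proof}
Choose $\varepsilon_0$ so small that $|D_a\varepsilon|\le\lambda_H/2$ and
$|\varepsilon|<\lambda_H\eta$. Then $\Gamma=D_aq$ satisfies
$-D_a\Gamma\ge\frac12\lambda_HI_m$, so the maximizer is unique. Put
$\delta=\alpha-\ha(t)$. By \eqref{eq:cancel} and (H7),
\begin{equation}\label{eq:M}
 \Gamma(x,\alpha)=\varepsilon(x,\alpha)-M\delta,\qquad
 M=-\int_0^1D_a^2\cH(t,x,\ha+\theta\delta)\dd\theta\ge\lambda_HI_m .
\end{equation}
Maximality gives $\Gamma(x,\alpha)\cdot\delta\ge0$, hence
$|\delta|\le|\varepsilon(x,\alpha)|/\lambda_H<\eta$. By (H8), $\alpha(x)$ is
interior, so $\Gamma(x,\alpha(x))=0$.

The implicit function theorem shows that $\alpha$ is $C^2$. With
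$z(x)=(x,\alpha(x))$ and $D^2\Gamma$ the joint Hessian,
\[
 \partial_j\alpha=-(D_a\Gamma)^{-1}\partial_j\Gamma,\qquad
 \partial_{jk}\alpha=-(D_a\Gamma)^{-1}D^2\Gamma[\partial_jz,\partial_kz],
\]
where the derivatives of $\Gamma$ are evaluated at $z(x)$. Since
$\|\Gamma\|_2\le C$, we get $\|\alpha\|_2\le C$. In the second formula,
every factor except $D^2\Gamma$ is then bounded in $C_b^1$ by $C$. Thus
$\|D^2\alpha\|_\beta\le C\|\Gamma\|_{2+\beta}$, which is the second claim.

The case $q=\cH(t)$ gives $\|\ha(t)\|_{2+\beta}\le C$. Hence
$\|M^{-1}\|_\beta\le C$, and the third claim follows from
$\delta=M^{-1}\varepsilon(x,\alpha)$.
\end{proof}

In particular, $\ha$ is uniformly Lipschitz in $x$, and
$\|R\|_{\beta,[0,T]}\le C$. As the unique maximizer of a continuous function
on a compact set, $\ha$ is also continuous in $(t,x)$. So
Lemma~\ref{lem:schauder} applies to $\hA$.

\section{One backward step}\label{sec:step}

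We now carry out one step of \eqref{eq:rec} and derive an equation for its
error. Write $e_j=U_j^h-U(t_j)$; the unbounded part of $g$ cancels in this
difference. Throughout this section we fix $K\ge1$ and $I=[t_i,t_{i+1}]$,
and we suppose that $U_{i+1}^h$ has been constructed with
\begin{equation}\label{eq:hyp}
 \|e_{i+1}\|_{2+\beta}\le Kh .
\end{equation}
\emph{Constants $C$ do not depend on $K$, whereas constants $C_K$ may.}
Neither depends on $h$ or $i$. All statements hold for $h<h_K$, where
$h_K\in(0,1]$ depends on $K$ but not on $i$. We decrease $h_K$ finitely many
times, for instance to ensure $C_Kh^{3/2}\le h$.

The step is controlled by
\[
 \mu_i=h+\|w(t_{i+1})e_{i+1}\|_{2+\beta}+\|e_{i+1}\|_{1+\beta},
 \qquad h\le\mu_i\le C_Kh .
\]
Note that only the scalar $w(t_{i+1})e_{i+1}$ enters with the top norm.

\subsection{The error under a constant action}

For $t\in I$, put $\tau=t_{i+1}-t$ and
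\[
 Z(t,x,a)=P^a_{t,t_{i+1}}U_{i+1}^h(x)-U(t,x),\qquad Y=Z-\tau S .
\]
Dynkin's formula for $U$ gives
$Z(t)=P^a_{t,t_{i+1}}e_{i+1}+\int_t^{t_{i+1}}P^a_{t,s}S(s,\cdot,a)\dd s$.
By \eqref{eq:FK} and Lemma~\ref{lem:cell}, $Z$ and $Y$ therefore belong to
$C^4(A;\cP(I))$, and
\begin{equation}\label{eq:ZY}
 \cA^aZ=-S,\qquad \cA^aY=-\tau\,\cA^aS,\qquad
 Z(t_{i+1})=Y(t_{i+1})=e_{i+1}.
\end{equation}

\begin{lemma}\label{lem:Z}
For $t\in I$, the following bounds hold on $\R^d\times A$:
\begin{gather}
 \|Z(t)\|_{2+\beta}+\|D_aZ(t)\|_{2+\beta}\le C_Kh,\qquad
 \|D_aY(t)\|_\beta\le C_Kh^2,\label{eq:Z1}\\
 \|Z(t)\|_\beta\le C\mu_i,\qquad \|D_aZ(t)\|_{1+\beta}\le Ch,\label{eq:Z2}\\
 h^{-1}\|D_a(wY)(t)\|_\beta+\|D_a(wY)(t)\|_{2+\beta}\le C\mu_i .\label{eq:Z3}
\end{gather}
\end{lemma}

\begin{proof}
We have $\tn{\tau S}_{2+\beta}\le Ch$ and, by \eqref{eq:ZY},
$\tn{\cA^aY}_\beta\le Ch$. Lemma~\ref{lem:cell} and \eqref{eq:hyp} give
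\[
 \tn{Y}_{2+\beta}\le C_Kh,\qquad
 \tn{Y-e_{i+1}}_{1+\beta}\le C_Kh^{3/2}\le h,\qquad
 \tn{Y-e_{i+1}}_\beta\le C_Kh^2 .
\]
Since $e_{i+1}$ does not depend on $a$, \eqref{eq:joint} yields
\eqref{eq:Z1} and \eqref{eq:Z2}. We also get $\tn{Y}_{1+\beta}\le\mu_i$, so
the product rule \eqref{eq:product} shows that
$\tn{\cA^a(wY)}_\beta\le C\mu_i$. The terminal value of $wY$ is
$w(t_{i+1})e_{i+1}$, which is independent of $a$ and has
$\|\cdot\|_{2+\beta}$ norm at most $\mu_i$. Lemma~\ref{lem:cell} applied to
$wY$, together with \eqref{eq:joint}, proves \eqref{eq:Z3}.
\end{proof}

\subsection{The grid policy}

\begin{proposition}[Policy estimate]\label{prop:policy}
Under \eqref{eq:hyp} and for $h<h_K$, the function $Q_i^h(x,\cdot)$ has a
unique maximizer $\alpha_i^h(x)$ for every $x$. For all $t\in I$,
\begin{equation}\label{eq:policy}
 \|\alpha_i^h\|_2\le C,\qquad
 \|\alpha_i^h-\ha(t)\|_\beta+h\|\alpha_i^h\|_{2+\beta}\le C\mu_i .
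\end{equation}
\end{proposition}

\begin{proof}
In this proof $f$, $g$, $w$, $Y$ and $Z=(Z_f,Z_g)$ are evaluated at time
$t_i$. By the definition of $Z$,
\[
 Q_i^h(x,a)=(f+Z_f)\big|_{y=x}+G(x,g+Z_g).
\]
Differentiating in $a$ and using $wZ=h\cH(t_i)+wY$, we obtain for $t\in I$
\[
 D_aQ_i^h-hD_a\cH(t)=r_1+r_2+r_3,
\]
where
\begin{gather*}
 r_1=D_a(wY),\qquad r_2=hD_a\bigl(\cH(t_i)-\cH(t)\bigr),\\
 r_3=\int_0^1D_2^2G(x,g+\theta Z_g)[Z_g,D_aZ_g]\dd\theta .
\end{gather*}
Each term satisfies $h^{-1}\|r_j\|_\beta+\|r_j\|_{2+\beta}\le C\mu_i$. For
$r_1$ this is \eqref{eq:Z3}. For $r_2$ it follows from
$\cH\in C^4(A;\cP([0,T]))$, $|t-t_i|\le h$ and $h\le\mu_i$. For $r_3$, note
that $\|Z\|_{2+\beta}\le1$, so the factor $D_2^2G(x,g+\theta Z_g)$ is
bounded in $C_b^{2+\beta}$ by $C$. Then \eqref{eq:Z2} gives
$\|r_3\|_\beta\le C\mu_ih$, and \eqref{eq:Z1} gives
$\|r_3\|_{2+\beta}\le C_Kh^2\le\mu_i$.

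Hence $\varepsilon=h^{-1}D_aQ_i^h-D_a\cH(t)$ satisfies
\[
 \|\varepsilon\|_\beta+h\|\varepsilon\|_{2+\beta}\le C\mu_i\le C_Kh .
\]
By \eqref{eq:interp},
$\|\varepsilon\|_2\le C_Kh^{\beta/2}\le\varepsilon_0$. Lemma~\ref{lem:max}
with $q=Q_i^h/h$ now gives all the claims.
\end{proof}

\subsection{The equation for the interpolated error}

The step \eqref{eq:rec} is now defined. We interpolate its error by
\begin{equation}\label{eq:e}
 e(t,x)=Z(t,x,\alpha_i^h(x)),\qquad t\in I .
\end{equation}
The policy is substituted after the constant-action transition has been
applied, exactly as in \eqref{eq:rec}. Therefore $e(t_i)=e_i$ and
$e(t_{i+1})=e_{i+1}$.

\begin{proposition}[Error equation]\label{prop:error}
Under \eqref{eq:hyp} and for $h<h_K$, we have $e\in\cP(I)$ and
\begin{equation}\label{eq:two}
 \|\hA e\|_{\beta,I}\le C\mu_i,\qquad \|w\,\hA e\|_{\beta,I}\le Ch .
\end{equation}
\end{proposition}

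\begin{proof}
Write $\alpha=\alpha_i^h$ and $\delta=\alpha-\ha(t)$. By \eqref{eq:policy},
$\|\delta\|_\beta\le C_Kh$ and $\|\alpha\|_{2+\beta}\le C_K$. Together with
\eqref{eq:Z1}, this gives $e\in\cP(I)$ and $\|e\|_{2+\beta,I}\le C_Kh$. The
chain rule and $\cA^aZ=-S$ give
\begin{equation}\label{eq:chain}
 \cA^\alpha e=-S+D_aZ\,L^\alpha\alpha
 +\sum_{j,k}c_{jk}\Bigl(\partial_jD_aZ\,\partial_k\alpha
 +\tfrac12D_a^2Z[\partial_j\alpha,\partial_k\alpha]\Bigr),
\end{equation}
where $S$, $c$ and the derivatives of $Z$ are evaluated at $a=\alpha(x)$.

The sum in \eqref{eq:chain} has $C_b^\beta$ norm at most $Ch$, by
\eqref{eq:Z2} and $\|\alpha\|_2\le C$. For the first two terms, expand $S$
and $D_aS$ about $a=\ha(t,x)$, where $S$ vanishes. Since
$D_aZ=\tau D_aS+D_aY$, we obtain from \eqref{eq:Z1}
\begin{align*}
 \|S-R\delta\|_\beta&\le C\|\delta\|_\beta^2\le C_Kh^2,\\
 \|D_aZ-\tau R\|_\beta&\le Ch\|\delta\|_\beta+C\|D_aY(t)\|_\beta\le C_Kh^2 .
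\end{align*}
Moreover, $\|L^\alpha\alpha\|_\beta\le C\|\alpha\|_{2+\beta}\le C_K$, and
\[
 \|(\hA-\cA^\alpha)e\|_\beta\le C\|\delta\|_\beta\|e\|_{2+\beta}\le C_Kh^2 .
\]
As $C_Kh^2\le h$, these estimates combine to
\[
 \hA e=R\zeta+\xi,\qquad \zeta=\tau L^\alpha\alpha-\delta,\qquad
 \|\xi\|_{\beta,I}\le Ch .
\]
By \eqref{eq:policy}, $\|\zeta\|_{\beta,I}\le C\mu_i$, which proves the
first bound in \eqref{eq:two}. By \eqref{eq:cancel}, $w\,\hA e=w\xi$, which
proves the second.
\end{proof}

\section{Proof of the main theorem}

The constants in \eqref{eq:two} do not depend on $K$. We use this to recover
the bound \eqref{eq:hyp} one grid time earlier.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K\ge1$, to be chosen in Step~3, and let $h<h_K$. Fix $i<N$. Suppose
that, for all $j>i$, $U_j^h$ has been constructed and
$\|e_j\|_{2+\beta}\le Kh$. Section~\ref{sec:step} then applies on every cell
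of $[t_i,T]$. In particular $U_i^h$ is defined, and the interpolants
\eqref{eq:e} join to a function $e\in\cP([t_i,T])$ with $e(T)=0$. For
$t_i\le t<T$, set
\[
 n(t)=\|e\|_{\cP([t,T])},\qquad p(t)=h+\|e\|_{1+\beta,[t,T]} .
\]

\paragraph{Step 1: the scalar error.}
The product rule \eqref{eq:product} and the second bound in \eqref{eq:two}
give $\|\hA(we)\|_{\beta,[t,T]}\le Cp(t)$. By Lemma~\ref{lem:schauder},
\[
 \|we\|_{2+\beta,[t,T]}\le Cp(t).
\]
Every cell $[t_j,t_{j+1}]$ that meets $(t,T)$ has its right endpoint in
$[t,T]$. Hence $\mu_j\le Cp(t)$ for all these cells.

\paragraph{Step 2: the full error.}
The first bound in \eqref{eq:two} now gives
$\|\hA e\|_{\beta,[t,T]}\le Cp(t)$. By Lemma~\ref{lem:schauder} and
\eqref{eq:interp},
\[
 n(t)\le Cp(t)\le Ch+C\,n(t)^{1/2}\|e\|_{\beta,[t,T]}^{1/2}.
\]
We absorb $n(t)$ by Young's inequality, and then integrate $\partial_te$
from $e(T)=0$:
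\[
 n(t)\le Ch+C\|e\|_{\beta,[t,T]}\le Ch+C\int_t^Tn(s)\dd s .
\]
The function $n$ is bounded and monotone, so Gronwall's inequality yields
\[
 \|e_i\|_{2+\beta}\le n(t_i)\le C_*h,
\]
with $C_*$ independent of $K$, $h$ and $i$.

\paragraph{Step 3: backward induction.}
Choose $K=\max\{1,C_*\}$ and $h_0=h_K$. Since $e_N=0$, Steps 1 and 2 show by
backward induction that the recursion is defined on the whole grid and that
$\max_i\|e_i\|_{2+\beta}\le Kh$. This is \eqref{eq:rateU}, for any
$\rho>Ch_0$. Proposition~\ref{prop:policy} gives
$\|\alpha_i^h-\ha(t_i)\|_\beta\le Ch$ and $\|\alpha_i^h\|_{2+\beta}\le C$.
Since $D_2G$ is bounded, $\|V_i^h-V(t_i)\|_0\le C\|e_i\|_0\le Ch$. This
proves regularity and \eqref{eq:rateV}.

\paragraph{Step 4: equilibrium and uniqueness.}
Suppose that the selves after $i$ use
$\alpha_{i+1}^h,\dots,\alpha_{N-1}^h$. By the Markov property, self $i$ then
receives $Q_i^h(x,a)$ for the action $a$ in state $x$, so $\alpha_i^h(x)$ is
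her only best response. The constructed rules therefore form a Markov
subgame-perfect equilibrium. Any other such equilibrium agrees with them at
$i=N-1$, and by induction at every earlier date. Finally, $\ha$ is a BKM
weak equilibrium by (H6).
\end{proof}

\appendix

\section{The Schauder estimate for vector-valued functions}
\label{app:schauder}

We use the following case of \cite[Theorem~2.8 and Remark~2.9]{KP}. Let
$L=\sum_jb_j\partial_j+\frac12\sum_{j,k}c_{jk}\partial_{jk}$ be uniformly
elliptic on $I\times\R^d$, where $I=[s_0,s_1]\subset[0,T]$. Suppose that the
coefficients and the real-valued function $\psi$ are measurable and bounded
in $C_b^\beta(\R^d)$ uniformly in time, and let
$\phi\in C_b^{2+\beta}(\R^d)$. Then there is a unique continuous $u$ with
$\|u\|_{2+\beta,I}<\infty$ and
\begin{equation}\label{eq:integrated}
 u(t,x)=\phi(x)+\int_t^{s_1}(Lu-\psi)(s,x)\dd s .
\end{equation}
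It satisfies
$\|u\|_{2+\beta,I}\le C(\|\phi\|_{2+\beta}+\|\psi\|_{\beta,I})$, where $C$
depends only on $d$, $\beta$, $T$, the ellipticity constant and the
$C_b^\beta$ bounds of the coefficients.

\begin{proof}[Proof of Lemma~\ref{lem:schauder}]
Put $\kappa=\|\phi\|_{2+\beta}+\|\psi\|_{\beta,I}$. For real-valued data,
apply the cited result to $L=L^\alpha$. By \eqref{eq:integrated},
$\|u(t)-u(s)\|_\beta\le C\kappa|t-s|$. Then \eqref{eq:interp} shows that
$L^\alpha u$ is continuous. Hence $u\in\cP(I)$ with norm at most $C\kappa$,
and It\^o's formula between grid times gives \eqref{eq:FK}.

For data with values in a Banach space $B$, define $u$ by \eqref{eq:FK} as a
Bochner integral. If $\ell\in B^*$ has norm at most one, then $\ell u$ is
the scalar solution with data $\ell\phi$ and $\ell\psi$. Thus
\[
 \|\ell u(t)\|_{2+\beta}\le C\kappa,\qquad
 \|\ell u(t)-\ell u(s)\|_\beta\le C\kappa|t-s| .
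\]
The first bound makes the difference quotients of $\ell u(t)$ converge
uniformly in $\ell$, so those of $u(t)$ converge in $B$. The same argument
applies to $\partial_ju(t)$. Taking the supremum over $\ell$ gives both
bounds for $u$ itself, with a different $C$. As before, $L^\alpha u$ is
continuous. Equation \eqref{eq:integrated} holds in $B$ because it holds
after applying each $\ell$. Hence $u\in\cP(I)$ with norm at most $C\kappa$.
Uniqueness follows from the scalar case.
\end{proof}

\section*{Declaration of AI use}
The arguments and the text of this paper were produced by an AI language
model. They have not been independently refereed.

\end{document}
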